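# SHARP THRESHOLDS FOR THE SELF-ADAPTIVE STEPSIZE TEST WITH DISCONTINUOUS MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** Mebawondu, Jolaoso, Abass, Oyewole and Aremu studied a projection and contraction method for an operator that is only monotone. In place of Lipschitz continuity, they assume that the stepsizes, which are controlled by a test with constant $\mu<1$, do not vanish. We determine how large $\mu$ can be, for any method, when the operator passes this test at every point for all small stepsizes. For solvable monotone equations in a separable Hilbert space of dimension $d\le\infty$, some method always finds points of arbitrarily small residual if and only if $\mu<\sqrt{2+2/d}$. At the threshold, every randomized method fails almost surely on some instance. For $\mu<\sqrt2$ and an operator bounded on a suitable ball, we reach residual $\varepsilon$ with $O(\varepsilon^{-1}\ln^3(1/\varepsilon))$ evaluations. In infinite dimension, no deterministic method improves on this by more than the logarithmic factor. For variational inequalities over arbitrary closed convex sets, we prove the bound $O(\varepsilon^{-2}\ln^3(1/\varepsilon))$ under the same assumptions, so $\sqrt2$ is again the exact threshold in infinite dimension.

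**Keywords** Variational inequality, discontinuous monotone operator, self-adaptive stepsize, projection and contraction method, lower bound.

**MSC(2010)** 47H05, 47J20, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is single-valued and monotone. No continuity is assumed. The Variational Inequality Problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0\quad\forall\,y\in C.\tag{1.1}$$
We write $\Omega$ for its solution set and measure accuracy by the residual
$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x)),$$
where $N_C$ is the normal cone. For $C=H$, the problem is the equation $Ax=0$, and $\operatorname{res}(x)=\|Ax\|$.

The extragradient method of Korpelevich [10] needs a Lipschitz constant of $A$. Khobotov [9] avoided it by accepting a stepsize $\lambda$ at a point $w$ when
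$$\lambda\|Aw-Aw^+\|\le\mu\|w-w^+\|,\qquad w^+=P_C(w-\lambda Aw),\tag{1.2}$$
where $\mu\in(0,1)$. Tests of this kind are also used with projection and contraction methods [7]. Mebawondu et al. [11] built a Halpern-type inertial algorithm for a split problem around the step
$$\begin{cases}u_n=P_C(w_n-\lambda_nAw_n),\qquad b_n=w_n-u_n-\lambda_n(Aw_n-Au_n),\\[2pt] v_n=w_n-\dfrac{\langle w_n-u_n,b_n\rangle}{\|b_n\|^2}\,b_n,\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\dfrac{\mu\|w_n-u_n\|}{\|Aw_n-Au_n\|}\Big\}.\end{cases}\tag{1.3}$$
They stress that $A$ is only required to be monotone.

**Remark 1.1.** The lower bound on $\lambda_n$ in [11, Remark 3.1] still involves a Lipschitz constant. What replaces Lipschitz continuity in [11, Theorem 4.1] is the hypothesis $\liminf\lambda_n>0$, which concerns a particular run. We study the corresponding condition on the problem:
$$S(\mu,\bar\lambda):\qquad\text{inequality (1.2) holds for all }w\in H\text{ and all }\lambda\in(0,\bar\lambda].$$
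It says that (1.3) never reduces a stepsize $\lambda_n\le\bar\lambda$. Hence it gives $\inf\lambda_n>0$ on every run.

An $L$-Lipschitz operator satisfies $S(\mu,\mu/L)$ for every $\mu$, so there the size of $\mu$ is a matter of scaling. A jump of $A$, however, is not made smaller by shortening the step. For example, let $a_1,\dots,a_m$ have pairwise nonnegative inner products, and let
$$Ax=\sum_{i:\ \langle a_i,x\rangle>\gamma_i}a_i.$$
This is a discontinuous subgradient selection of an exact penalty function. With $C=H$ it satisfies $S(1,\bar\lambda)$ for every $\bar\lambda$, because a forward step can only remove terms from the sum.

**Remark 1.2.** For $\mu<1$, (1.2) is an instance of the relative error criterion of Solodov and Svaiter [19]. Its complexity was studied in [13], and a regularized version with an $O(\varepsilon^{-1}\ln(1/\varepsilon))$ bound was given in [2]. These are the closest earlier results. For Lipschitz monotone equations, the optimal order is $\varepsilon^{-1}$ [16, 20]. Recent extensions assume local or generalized Lipschitz continuity [6, 15, 18], and smoothness along gradient steps was studied for minimization in [12].

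When $\mu>1$, the number $\langle w_n-u_n,b_n\rangle$ can be negative, and the separation argument behind (1.3) fails. We know of no earlier residual bound for general monotone operators in this range without continuity. This leads to the question of how large $\mu$ can be if every method is allowed.

**Remark 1.3.** Put $\mu_d=\sqrt{2+2/d}$ and $\mu_\infty=\sqrt2$. Assume $S(\mu,\bar\lambda)$, and let a solution lie within distance $R\ge\bar\lambda\varepsilon$ of the starting point. Where it appears, $G\ge\varepsilon$ bounds $\|A\|$ within distance $3R$ of that point. We prove the following.

1. For equations in a separable space of dimension $d$, some method always reaches arbitrarily small residuals if and only if $\mu<\mu_d$. The negative part covers randomized methods (Theorem 5.1).
2. For equations with $\mu<\sqrt2$, residual $\varepsilon$ is reached with $O_\mu\big(\frac{R}{\bar\lambda\varepsilon}\ln^3\frac{eG}{\varepsilon}\big)$ evaluations. Neither $G$ nor the logarithm is needed if $\mu<1$. The same is true, with a constant depending also on $d$, if $d<\infty$ and $\mu<\mu_d$ (Theorem 4.1).
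3. In infinite dimension, and for $G\ge4\mu R/\bar\lambda$, this bound is optimal among deterministic methods up to the logarithmic factor. Some dependence on $G$ is necessary exactly when $\mu>1$ (Theorem 5.2 and Remark 4.1).
4. For arbitrary $C$ and $\mu<\sqrt2$, $O_\mu\big(\frac{G^2}{\varepsilon^2}\ln^3\frac{eRG}{\bar\lambda\varepsilon^2}\big)$ evaluations and projections suffice (Theorem 4.2).
5. For every $\mu>1$, no method guarantees convergence of its iterates to a solution, even in the plane (Example 5.4).

Thus, for equations in infinite dimension, the Lipschitz rate survives up to logarithms until $\mu=\sqrt2$, where every residual guarantee is lost.

The problem of [11] reduces to (1.1) when $T_1=T_2=I$, $A_1=A_2=0$ and $D_1=D_2=H_2$, so the negative results apply to it. The positive results concern (1.1) alone.

Section 2 collects the tools, Section 3 states two algorithms, and Section 4 analyses them. Section 5 contains the examples and lower bounds, and Section 6 concludes.

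## 2. Preliminaries

A *deterministic method* knows $C$ and the numerical parameters. It chooses each point $x_n\in H$ as an arbitrary function of $Ax_1,\dots,Ax_{n-1}$. In a *randomized method*, these choices also depend measurably on a random seed. Any output is counted among the $x_n$.

**Lemma 2.1** ([3, 17]).

(a) *Every monotone operator on $H$ has a maximal monotone extension $\overline M$, and $I+t\overline M$ is surjective for every $t>0$.*

(b) *A monotone operator $A:H\to H$ is bounded on a neighbourhood of each point.*

We put $M=A+N_C$ and fix a maximal monotone extension $\overline M$. Its domain lies in $C$. Indeed, if $a\in\overline Mx$ and $y=P_Cx$, then $\langle Ay+t(x-y)-a,y-x\rangle\ge0$ for all $t>0$, which forces $x=y$.

**Lemma 2.2.** *Assume $S(\mu,\bar\lambda)$ with $\mu\le2$. For $w\in H$ and $\lambda\in(0,\bar\lambda]$, put*
$$w^+=P_C(w-\lambda Aw),\qquad r=(w-w^+)/\lambda,\qquad b^+=r-Aw+Aw^+.$$
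*Then $b^+\in Mw^+$, and*
$$\|b^+\|\le3\|r\|,\qquad\|b^+\|^2\le(\mu^2-1)\|r\|^2+2\langle b^+,r\rangle.\tag{2.1}$$
*If $b\in Mw$, then $\|r\|\le\|b\|$. If $C=H$, then $r=Aw$ and $b^+=Aw^+$.*

**Proof.** The characterization of $P_C$ gives $r-Aw\in N_C(w^+)$, so $b^+\in Mw^+$. The test (1.2) reads $\|b^+-r\|\le\mu\|r\|$, which gives (2.1). If $b-Aw\in N_C(w)$, monotonicity of $N_C$ gives $\langle b-r,r\rangle\ge0$, and so $\|r\|\le\|b\|$. □

The next lemma is a form of the recursive regularization of Allen-Zhu [1]. See [5] for nonsmooth convex functions and [4] for minimax problems.

**Lemma 2.3.** *Let $p_0\in\Omega$, $R_i=2^{-i}R$, $\sigma_i>0$ and $z_i\in H$. Define*
$$Q_lx=\sum_{i=0}^l\frac{\sigma_i}{R_i}(x-z_i),\tag{2.2}$$
*and let $p_{l+1}$ be the zero of $\overline M+Q_l$. Then*
$$\langle Ax+Q_lx,x-p_{l+1}\rangle\ge\frac{\sigma_l}{R_l}\|x-p_{l+1}\|^2\quad\forall\,x\in C.\tag{2.3}$$
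*If $\|z_i-p_i\|\le R_i$ for $0\le i\le l$, then $\|z_l-p_{l+1}\|\le R_l$, and*
$$\|x-p_{l+1}\|\le2R_l\quad\Longrightarrow\quad\|x-z_0\|\le3R\ \text{ and }\ \|Q_lx\|\le3\sum_{i=0}^l\sigma_i.\tag{2.4}$$

**Proof.** The zero exists by Lemma 2.1(a) and is unique by strong monotonicity, which also gives (2.3).

Put $Q_{-1}=0$. Monotonicity of $\overline M+Q_{i-1}$ at $p_i$ and $p_{i+1}$ gives $\langle z_i-p_{i+1},p_{i+1}-p_i\rangle\ge0$. Hence
$$\|z_i-p_{i+1}\|^2+\|p_{i+1}-p_i\|^2\le\|z_i-p_i\|^2\le R_i^2\qquad(i\le l).$$
For $x$ as in (2.4) and $i\le l$, it follows that
$$\|x-z_i\|\le2R_l+(R_{i+1}+\dots+R_l)+R_i\le3R_i.$$
This proves (2.4). □

## 3. Proposed Algorithms

**Assumption A.**

1. $A:H\to H$ is monotone, and $S(\mu,\bar\lambda)$ holds.
2. A point $u\in C$ is given, and $\|u-p_0\|\le R$ for some $p_0\in\Omega$.
3. The tolerance satisfies $0<\bar\lambda\varepsilon\le R$.

Where stated, we also assume that
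$$G\ge\varepsilon\quad\text{and}\quad\|Ax\|\le G\ \text{ for all }x\in C\text{ with }\|x-u\|\le3R.\tag{B}$$
Replacing $A,G,\varepsilon$ by $\bar\lambda A,\bar\lambda G,\bar\lambda\varepsilon$, we take $\bar\lambda=1$ in the algorithms and in the lemmas and proofs of Section 4.

The first algorithm is for $C=H$, in any of the following cases:

- **(I)** $\mu<1$.
- **(II)** $\dim H=d<\infty$ and $\mu<\mu_d$.
- **(III)** $1\le\mu<\sqrt2$, and (B) holds.

It uses constants $\beta,c,k$, which are specified in Lemma 4.2, and the following subroutine.

**Probe$(z,s,T)$.** Set $w_0=z$. For $j=0,1,\dots$, return $w_j$ if
$$\|Aw_j\|\le T\qquad\text{or}\qquad\langle Aw_j,z-w_j\rangle\ge\beta s\|Aw_j\|.\tag{3.1}$$
Otherwise, set $w_{j+1}=w_j-sAw_j/\|Aw_j\|$.

**Algorithm 1** (equations)

**Initialization:** Put $z_0=u$, $\rho=\sqrt{3k}$ and $m=\lfloor\frac23\log_2(R/\varepsilon)\rfloor$. For $0\le l\le m$, put
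$$T_l=2^{3(m-l)/4}\varepsilon,\qquad s_l=\frac{T_l}{ck},\qquad h_l=\frac{\beta s_l}4,\qquad\sigma_l=\frac{256\rho s_lT_l}{R_l}.$$

**Stage $l=0,\dots,m$:** Define $Q_l$ by (2.2) and set $z=z_l$. Perform Steps 1 and 2 a total of $n_l=\lfloor R_l^2/h_l^2\rfloor+1$ times, and then set $z_{l+1}=z$.

**Step 1.** Compute $w=\mathrm{Probe}(z,s_l,T_l)$. If $\|Aw\|\le\varepsilon$, stop and output $w$.

**Step 2.** Put $v=Aw+Q_lw$. If $v\ne0$, replace $z$ by $z-h_lv/\|v\|$.

The second algorithm allows any $C$. It assumes (B) and $1\le\mu<\sqrt2$. A smaller $\mu$ may be replaced by $1$.

**Algorithm 2** (variational inequalities)

**Initialization:** Put $\eta=2-\mu^2$, $K=64/\eta$ and $T_i=(1-\eta/2)^{i/2}G$. Let $k\ge0$ be least with $T_k\le\varepsilon$, and put $s_i=\varepsilon K^{i-k}$. Let $m\ge1$ be least with $R_m\le s_{-1}$. Put $z_0=u$ and $\sigma_l=\sigma=\eta\varepsilon/(24m)$.

**Step 1.** For $l=0,\dots,m-1$, start from $y=z_l$ and repeat
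$$y\leftarrow P_C\Big(y-\frac{\sigma R_l}{16G^2}(Ay+Q_ly)\Big)$$
a total of $\lceil17G^2/\sigma^2\rceil$ times. Call the result $z_{l+1}$.

**Step 2.** Put $w_0=z_m$, and compute
$$w_{i+1}=P_C(w_i-\lambda_iAw_i),\qquad\lambda_i=s_i/T_i,\qquad0\le i<k.$$
Output $w_k$.

**Remark 3.1.** Both algorithms exploit the same alternative. If $\langle b^+,r\rangle>0$, the forward step separates $w$ from $\Omega$, as in (1.3). If $\langle b^+,r\rangle\le0$, then (2.1) gives $\|b^+\|^2\le(\mu^2-1)\|r\|^2$, which is a contraction of the residual when $\mu<\sqrt2$.

The difficulty is to combine these two kinds of progress. A correction step can make the residual large again, while repeated forward steps can drift away from $\Omega$. Lemma 4.1 below controls this drift for equations.

## 4. Convergence Analysis

The key observation is that a negative inner product between two successive values of $A$ persists along forward steps of rapidly increasing size. The test cannot be passed for long in this situation.

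**Lemma 4.1.** *Let $C=H$, and assume $S(\mu,1)$ with $\mu\le2$. Put $\tau_0=\max\{0,\mu^2/2-1\}$, and let $\tau_0<\tau\le1$. There is $\lambda_*\in(0,1]$, depending only on $\mu$ and $\tau$, such that for all $x,y\in H$,*
$$\langle Ay,Ax\rangle\ge-\tau\|Ax\|^2-\frac{\langle Ay,y-x\rangle+3\|Ax\|\|y-x\|}{\lambda_*}.\tag{4.1}$$

**Proof.** Put $\xi=\tau-\tau_0$, $n=\lfloor1/\xi\rfloor+1$ and $K=8n/\xi$. For $0\le i<n$, put $\lambda_i=K^{i+1-n}\le1$, and let $\lambda_*=\lambda_0$. Define
$$w_0=x,\qquad g_i=Aw_i,\qquad w_{i+1}=w_i-\lambda_ig_i,\qquad c_i=\langle g_{i+1},g_i\rangle,\qquad t=\|g_0\|.$$
We claim that $c_0\ge-\tau t^2$. Suppose not, so that $t>0$. We show by induction that, for $0\le i<n$,
$$c_i\le\Big(-\tau+\frac{4i}K\Big)t^2,\qquad\|g_{i+1}\|^2\le\|g_i\|^2-\xi t^2.\tag{4.2}$$

Assume (4.2) for all smaller indices. Then $\|g_j\|\le t$ for $j\le i$, and $\|g_{i+1}\|\le3t$ by (2.1). The first inequality holds for $i=0$ by supposition. For $i\ge1$, monotonicity at $w_{i-1}$ and $w_{i+1}$ gives
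$$\langle g_{i-1}-g_{i+1},\ g_i+K^{-1}g_{i-1}\rangle\ge0.$$
Thus $c_i\le c_{i-1}+4t^2/K$, which proves the first inequality. By (2.1),
$$\|g_{i+1}\|^2-\|g_i\|^2\le(\mu^2-2)\|g_i\|^2+2c_i\le\Big(2\tau_0-2\tau+\frac{8n}K\Big)t^2=-\xi t^2.$$
This proves (4.2). Summing yields $\|g_n\|^2\le(1-n\xi)t^2<0$, and the claim follows.

Finally, monotonicity at $y$ and $w_1$ gives $\langle Ay-g_1,\ y-x+\lambda_*Ax\rangle\ge0$. Expanding this and using $c_0\ge-\tau t^2$ and $\|g_1\|\le3t$ proves (4.1). □

**Lemma 4.2.** *In each of the cases (I)–(III), there are $\beta\in(0,1]$, $c\ge2\cdot10^4/\beta$ and an integer $k\ge1$ with the following property. Let $T\ge\varepsilon$, $s=T/(ck)$ and $z\in H$, with $\|Az\|\le G$ in case (III). Then $\mathrm{Probe}(z,s,T)$ uses at most $k+1$ evaluations and returns a point $w$ with $\|w-z\|\le\sqrt{3k}\,s$.*

*The constants depend only on $\mu$, and on $d$ in case (II), except that $k=\lceil\frac4{2-\mu^2}\ln\frac{eG}\varepsilon\rceil$ in case (III).*

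**Proof.** Write $t_j=\|Aw_j\|$ and $e_j=Aw_j/t_j$. If the probe does not stop at index $j$, then $t_j>T$. The next step is therefore a forward step with stepsize $s/t_j\le1$, and
$$\|w_{j+1}-z\|^2=\|w_j-z\|^2+2s\langle e_j,z-w_j\rangle+s^2\le\|w_j-z\|^2+3s^2.$$
Hence every generated point satisfies
$$\|w_j-z\|^2\le3js^2.\tag{4.3}$$
It remains to derive a contradiction if the probe stops at none of the indices $0,\dots,k$. In each case we may enlarge $c$ so that $c\ge2\cdot10^4/\beta$.

*Case (I).* Take $k=1$ and $\beta=\sqrt{1-\mu^2}$. By (2.1),
$$2t_0t_1\langle e_0,e_1\rangle\ge t_1^2+\beta^2t_0^2\ge2\beta t_0t_1.$$
Thus $\langle e_1,z-w_1\rangle\ge\beta s$, and the probe stops at index $1$.

In the other two cases we use (4.1) with $x=w_j$ and $y=w_i$, in the form
$$\langle e_i,e_j\rangle\ge-\tau\frac{t_j}{t_i}-\frac1{\lambda_*t_j}\Big(\langle e_i,w_i-w_j\rangle+3\frac{t_j}{t_i}\|w_i-w_j\|\Big).\tag{4.4}$$
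Here $\|w_i-w_j\|\le ks$ and $ks/t_j\le1/c$.

*Case (II).* Since $\mu<\mu_d$, we can choose $\tau_0<\tau<\tau'<1/d$. Put
$$\omega=\frac{1-d\tau'}{d+1},\qquad\beta=1,\qquad k=\lfloor3/\omega^2\rfloor+1,\qquad c\ge\frac4{\lambda_*(\tau'-\tau)}.$$
Order each pair of indices so that $t_j\le t_i$. Then (4.4) gives $\langle e_i,e_j\rangle\ge-\tau'$ for all $i,j<k$.

By Carathéodory's theorem, $\bar e=\frac1k\sum_{i<k}e_i$ is a convex combination of at most $d+1$ of the $e_i$. One of them, say $e_j$, has weight $a\ge1/(d+1)$. Hence
$$\|\bar e\|\ge\langle\bar e,e_j\rangle\ge a-(1-a)\tau'\ge\omega.$$
It follows that $\|w_k-z\|^2\ge k^2\omega^2s^2>3ks^2$, contrary to (4.3).

*Case (III).* Put $\eta=2-\mu^2\in(0,1]$ and $\theta=\sqrt{1-\eta/2}\le1-\eta/4$. Choose
$$\tau=\frac{\eta^2}{576},\qquad\beta=\frac\eta{24},\qquad c\ge\frac{1824}{\eta^2\lambda_*}.$$
Since $\theta^kt_0\le e^{-\eta k/4}G\le\varepsilon<t_k$, there is a first index $j\in\{1,\dots,k\}$ with $t_j>\theta t_{j-1}$. By (2.1), we have $t_j\le3t_{j-1}$ and
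$$2t_jt_{j-1}\langle e_{j-1},e_j\rangle\ge t_j^2-(1-\eta)t_{j-1}^2\ge\tfrac\eta2t_{j-1}^2.$$
Therefore $\langle e_{j-1},e_j\rangle\ge\eta/12$.

We now show that the earlier steps cannot cancel this term. The choice of $j$ gives
$$\sum_{i\le j-2}\frac{t_j}{t_i}\le\frac3{1-\theta}\le\frac{12}\eta.$$
Since $w_i-w_j=s(e_i+\dots+e_{j-1})$, (4.3) gives
$$\sum_{i\le j-2}\langle e_i,w_i-w_j\rangle=\frac{\|z-w_j\|^2}{2s}+\frac{js}2-s\le2ks.$$
Summing (4.4) over $i\le j-2$, we obtain
$$\sum_{i\le j-2}\langle e_i,e_j\rangle\ge-\frac{12\tau}\eta-\frac{2+36/\eta}{c\lambda_*}\ge-\frac\eta{48}-\frac\eta{48}.$$
Consequently,
$$\langle e_j,z-w_j\rangle=s\sum_{i<j}\langle e_i,e_j\rangle\ge\frac{\eta s}{24}=\beta s.$$
The probe thus stops at index $j$, a contradiction. □

**Theorem 4.1.** *Let $C=H$, and let Assumption A hold. In each of the cases (I)–(III), Algorithm 1 outputs a point $w$ with $\|Aw\|\le\varepsilon$. The number of evaluations of $A$ is at most*
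$$c_\mu\frac R{\bar\lambda\varepsilon}\ \text{ in case (I)},\qquad c_{\mu,d}\frac R{\bar\lambda\varepsilon}\ \text{ in case (II)},\qquad c_\mu\frac R{\bar\lambda\varepsilon}\ln^3\frac{eG}\varepsilon\ \text{ in case (III)},$$
*where the constants depend only on their subscripts.*

**Proof.** We have $2^{3m/2}\le R/\varepsilon$. This gives $s_l\le R_l/(ck)$ and $\sigma_l\le256\rho\varepsilon2^{-l/2}/(ck)$. Since $\rho^2=3k$ and $c\ge2\cdot10^4/\beta$, it follows that
$$h_l\le\rho s_l\le\frac{R_l}8,\qquad3\sum_{l=0}^m\sigma_l\le\frac{8100\,\varepsilon}{c\rho}\le\frac{\beta\varepsilon}{2\rho}.\tag{4.5}$$

We show by induction that $\|z_l-p_l\|\le R_l$ whenever stage $l$ is reached. This holds for $l=0$. Fix a stage $l$ and write $p=p_{l+1}$. By Lemma 2.3, the stage starts with $\|z-p\|\le R_l$.

Consider an iteration that starts with $\|z-p\|\le R_l$. By (2.4), Lemma 4.2 applies, so $\|w-z\|\le\rho s_l$. Then (2.4) and (4.5) give $\|Q_lw\|\le\beta\varepsilon/(2\rho)$. We distinguish three situations.

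(a) Suppose that $\|Aw\|>T_l$. Then the second inequality in (3.1) holds, and $0<\|v\|\le2\|Aw\|$. By (2.3),
$$\langle v,z-p\rangle\ge\langle v,z-w\rangle\ge\beta s_l\|Aw\|-\tfrac12\beta s_l\varepsilon\ge\tfrac12\beta s_l\|Aw\|\ge h_l\|v\|.$$

(b) Suppose that $\|Aw\|\le T_l$ and $\|z-p\|\ge R_l/4$. Then $\|v\|\le2T_l$ and $\|w-p\|\ge R_l/8$. By (2.3),
$$\langle v,z-p\rangle\ge\frac{\sigma_lR_l}{64}-\rho s_l\|v\|\ge2\rho s_lT_l\ge h_l\|v\|.$$
In particular, $v\ne0$.

(c) Otherwise $\|z-p\|<R_l/4$, and the updated point lies within $R_l/2$ of $p$.

In situations (a) and (b), Step 2 decreases $\|z-p\|^2$ by at least $h_l^2$. Thus $\|z-p\|\le R_l$ throughout the stage, and once $\|z-p\|\le R_l/2$, this remains true. Since $n_lh_l^2>R_l^2$, situation (c) must occur in every completed stage. Hence $\|z_{l+1}-p_{l+1}\|\le R_{l+1}$, which completes the induction.

In stage $m$ we have $T_m=\varepsilon$, so every iteration that does not stop the algorithm is of type (a). This stage therefore cannot be completed, and the algorithm stops.

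Finally, $R/\varepsilon<2^{3(m+1)/2}$ gives
$$n_l\le\frac{2R_l^2}{h_l^2}\le\frac{92c^2k^2}{\beta^2}\,\frac R\varepsilon\,2^{-l/2}.$$
The number of evaluations is at most $(k+1)\sum_ln_l\le644\,c^2\beta^{-2}k^3R/\varepsilon$. The values of $k$ in Lemma 4.2 give the three bounds. □

**Theorem 4.2.** *Let $C$ be any nonempty closed convex set. Let Assumption A and (B) hold with $\mu<\sqrt2$. Then Algorithm 2 outputs a point of residual at most $\varepsilon$, using at most*
$$c_\mu\frac{G^2}{\varepsilon^2}\ln^3\frac{eRG}{\bar\lambda\varepsilon^2}$$
*evaluations of $A$ and projections onto $C$.*

**Proof.** We first show that $\|z_l-p_l\|\le R_l$ for $l\le m$. Assume this up to some $l<m$, and write $p=p_{l+1}\in C$. As long as $\|y-p\|\le R_l$, (2.4) gives $\|Ay\|\le G$ and $\|Q_ly\|\le\eta\varepsilon/8\le G$. Put $\kappa=\sigma^2/(8G^2)$. By (2.3) and the nonexpansiveness of $P_C$, the next point $y^+$ satisfies
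$$\|y^+-p\|^2\le(1-\kappa)\|y-p\|^2+\kappa R_l^2/8.$$
The bound $\|y-p\|\le R_l$ is therefore preserved, and
$$\|z_{l+1}-p\|^2\le\big(e^{-17/8}+\tfrac18\big)R_l^2\le R_{l+1}^2.$$

Put $a=-Q_{m-1}p_m$. We now have
$$a\in\overline Mp_m,\qquad\|a\|\le\eta\varepsilon/8,\qquad\|w_0-p_m\|\le s_{-1}.$$
For $i<k$ we have $T_i>\varepsilon$, so $\lambda_i\le1$. Let $r_i$ and $b_{i+1}\in Mw_{i+1}$ be the vectors of Lemma 2.2 for the step from $w_i$, and put $b_0=Aw_0$. We claim that
$$\|b_i\|\le T_i,\qquad\|w_i-p_m\|\le2s_{i-1}\qquad(0\le i\le k).$$

This holds for $i=0$. If it holds for some $i<k$, then $\|r_i\|\le T_i$, and so
$$\|w_{i+1}-p_m\|\le2s_{i-1}+s_i\le2s_i.$$
Monotonicity of $\overline M$ gives $\langle b_{i+1}-a,\ w_i-\lambda_ir_i-p_m\rangle\ge0$. Hence
$$\langle b_{i+1},r_i\rangle\le\langle a,r_i\rangle+\|b_{i+1}-a\|\frac{\|w_i-p_m\|}{\lambda_i}\le\frac\eta8T_i^2+\frac8KT_i^2=\frac\eta4T_i^2.$$
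By (2.1), $\|b_{i+1}\|^2\le(1-\eta/2)T_i^2=T_{i+1}^2$. This proves the claim, and $\operatorname{res}(w_k)\le T_k\le\varepsilon$.

The total cost is $O(m^3G^2/(\eta\varepsilon)^2+k)$. Since $k\le1+4\eta^{-1}\ln(G/\varepsilon)$ and $m\le1+\log_2(R/\varepsilon)+(k+1)\log_2K$, the stated bound follows. □

**Remark 4.1.** For $\mu\le1$ and any $C$, the classical contraction argument gives a bound without (B). With $\lambda=1$, Lemma 2.2 and monotonicity yield
$$\langle b^+,w-p_0\rangle\ge\langle b^+,r\rangle\ge\tfrac12\|b^+\|^2.$$
Replacing $w$ by $w-b^+/2$ therefore decreases $\|w-p_0\|^2$ by at least $\|b^+\|^2/4$. In the original scaling, a point $w^+$ of residual at most $\varepsilon$ appears within $O((R/(\bar\lambda\varepsilon))^2)$ evaluations.

## 5. Examples and Lower Bounds

In all the examples, $C=H$ and $u=0$. The test (1.2) then reads $\|Aw^+-Aw\|\le\mu\|Aw\|$. Maxima of linear functions and adaptively chosen orthogonal directions are classical tools for lower bounds [14]. The number $\mu_d$ is the edge length of a regular simplex inscribed in the unit sphere, the extremal configuration in Jung's theorem [8].

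**Example 5.1.** If $d<\infty$, let $e_0,\dots,e_d$ be unit vectors with $\langle e_i,e_j\rangle=-1/d$ for $i\ne j$. If $d=\infty$, let $\{e_j\}$ be an orthonormal sequence. In both cases $\|e_i-e_j\|=\mu_d$ for $i\ne j$. For $p\in H$, put
$$f_p(x)=G\sup_j\langle e_j,x-p\rangle.$$
This function is convex and nonnegative, and the supremum is attained when it is positive. Define $A_px=0$ if $f_p(x)=0$. Otherwise define $A_px=Ge_j$, where $j$ is the least maximizing index.

Then $A_px\in\partial f_p(x)$, so $A_p$ is monotone, and $A_pp=0$. If $A_pw=0$, then $w^+=w$. Otherwise,
$$\|A_pw^+-A_pw\|\le\mu_dG=\mu_d\|A_pw\|.$$
Hence $S(\mu_d,\bar\lambda)$ holds for every $\bar\lambda$.

**Theorem 5.1.** *Let $H$ be separable, of dimension $d$ with $1\le d\le\infty$.*

(i) *Let $\mu<\mu_d$ and $C=H$. There is a deterministic method such that $\inf_n\operatorname{res}(x_n)=0$ for every monotone $A$ that has $\Omega\ne\emptyset$ and satisfies $S(\mu,\bar\lambda)$ for some $\bar\lambda>0$. If $\mu<\sqrt2$, the same holds for every $C$.*

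(ii) *Let $\mu\ge\mu_d$, $C=H$ and $R,G>0$. For every randomized method there is a monotone $A$, bounded by $G$, with a zero of norm at most $R$, and satisfying $S(\mu,\bar\lambda)$ for every $\bar\lambda$, such that almost surely*
$$\|Ax_n\|=G\quad\text{for all }n.$$

**Proof.** (i) Enumerate all choices of a point $u$ from a countable dense subset of $C$ and positive rationals $R,G,\bar\lambda,\varepsilon$ with $\varepsilon\le\min\{G,R/\bar\lambda\}$. For each choice in turn, run the appropriate algorithm for at most the number of evaluations in Theorem 4.1 or 4.2.

By Lemma 2.1(b), $A$ is bounded near a solution. Thus some choice of $u,R,G,\bar\lambda$ satisfies Assumption A and (B) for all small $\varepsilon$. The corresponding runs produce arbitrarily small residuals.

(ii) All the operators $A_p$ take values in the same countable set. There are therefore only countably many finite histories of answers. Each history determines a random vector, namely the point that the method would evaluate next. This countable family $\mathcal Y$ does not depend on $p$. It suffices to find $p$ with $\|p\|\le R$ such that
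$$\mathbb P(f_p(Y)=0)=0\quad\forall\,Y\in\mathcal Y.\tag{5.1}$$

If $d<\infty$, then $f_p$ vanishes only at $p$, because the $e_j$ span $H$ and sum to zero. The laws of the vectors in $\mathcal Y$ have countably many atoms in total. Any other point of the ball satisfies (5.1).

If $d=\infty$, list $\mathcal Y$ as $Y_1,Y_2,\dots$, with each member repeated infinitely often. For fixed $n$, we have $\langle Y_n,e_j\rangle\to0$ for every seed as $j\to\infty$. We can thus choose $j_1<j_2<\cdots$ with
$$\mathbb P\big(|\langle Y_n,e_{j_n}\rangle|\ge2^{-n}R\big)\le1/n.$$
Put $p=-R\sum_{n\ge1}2^{-n}e_{j_n}$, so that $\|p\|\le R$. The equality $f_p(Y_n)=0$ implies $\langle Y_n,e_{j_n}\rangle\le-2^{-n}R$, so it has probability at most $1/n$. Since each member of $\mathcal Y$ occurs infinitely often, (5.1) follows. □

We next turn to the cost below the threshold. In the following two examples, $e_1,\dots,e_N$ are orthonormal. The first is the known linear instance (see [16]), which we include for completeness.

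**Example 5.2.** Let $Ue_j=e_{j+1}$ for $j<N$ and $Ue_N=-e_1$, and let $U$ be the identity on the orthogonal complement. Put
$$p=\frac R{\sqrt N}\sum_{j=1}^Ne_j,\qquad Ax=\frac\mu{2\bar\lambda}(I-U)(x-p).$$
Since $U$ is orthogonal, $A$ is monotone and $(\mu/\bar\lambda)$-Lipschitz. It satisfies $S(\mu,\bar\lambda)$, and $\|Ax\|\le4\mu R/\bar\lambda$ for $\|x\|\le3R$.

**Example 5.3.** Let $1<\mu<\sqrt2$ and $q=\sqrt{\mu^2-1}$. Write $x_+=\sum_j\max\{\langle x,e_j\rangle,0\}e_j$, and define
$$Ax=\begin{cases}Gx_+/\|x_+\|,&x_+\ne0,\\ Gq^je_j,&x_+=0\text{ and }j\text{ is least with }\langle x,e_j\rangle=0,\\ 0,&\langle x,e_j\rangle<0\text{ for all }j.\end{cases}$$
This is a subgradient selection of the convex function $G\|x_+\|$. It is monotone and bounded by $G$, and it has zeros arbitrarily near the origin.

A forward step from a point of the first kind multiplies $x_+$ by a nonnegative number. From a point of the second kind, it makes the $j$th coordinate negative and leaves the others unchanged. Hence either $Aw^+=Aw$ or $\|Aw^+\|\le q\|Aw\|$. Since $\langle Aw^+,Aw\rangle\ge0$, we obtain
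$$\|Aw^+-Aw\|^2\le(1+q^2)\|Aw\|^2.$$
Thus $S(\mu,\bar\lambda)$ holds for every $\bar\lambda$.

**Theorem 5.2.** *Let $\dim H=\infty$, $C=H$, $\mu<\sqrt2$, $G\ge4\mu R/\bar\lambda$ and $0<\varepsilon\le\min\{G,R/\bar\lambda\}$. Suppose that a deterministic method finds a point of residual at most $\varepsilon$ within $N$ evaluations, for every $A$ satisfying Assumption A and (B). Then*
$$N\ge\frac{\mu R}{\bar\lambda\varepsilon},\qquad\text{and, if }\mu>1,\qquad N\ge\frac{2\ln(G/\varepsilon)}{\ln\big(1/(\mu^2-1)\big)}.$$

**Proof.** For each of the two examples, we construct the $e_j$ during the run. After the method has chosen $x_n$, take $e_n$ to be a unit vector orthogonal to $x_1,\dots,x_n,e_1,\dots,e_{n-1}$. In the end, $\langle x_n,e_j\rangle=0$ whenever $j\ge n$.

In Example 5.2, this gives
$$Ax_n=\frac\mu{2\bar\lambda}\Big(\sum_{j<n}\langle x_n,e_j\rangle(e_j-e_{j+1})-\frac{2R}{\sqrt N}e_1\Big).$$
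The answer involves only $e_1,\dots,e_n$, so the construction is consistent. Taking the inner product with the unit vector $p/R$ gives $\|Ax_n\|\ge\mu R/(\bar\lambda N)$.

In Example 5.3, the answer again involves only $e_1,\dots,e_n$, and $\|Ax_n\|\ge Gq^n\ge Gq^N$.

In each run some residual is at most $\varepsilon$, which proves both bounds. □

Letting $G\to\infty$ and recalling Remark 4.1, we see that a deterministic bound independent of both $G$ and the dimension exists if and only if $\mu\le1$.

The last example shows that convergence of the iterates to a solution, which is the conclusion sought in [11], cannot be extended to any $\mu>1$.

**Example 5.4.** Let $\mu>1$, and choose $\xi\in(0,1)$ with $1+\xi\le\mu$. On $\mathbb R^2$, define
$$A_*(s,t)=\begin{cases}(0,1),&t\ge0,\\(0,\xi t),&t<0.\end{cases}$$
For $\zeta\in[0,1]$, let $A_\zeta$ agree with $A_*$ except that $A_\zeta(\zeta,0)=0$. It is a subgradient selection of a convex function of $t$, so it is monotone. Its only zero is $(\zeta,0)$.

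Let $\lambda\le1$. A forward step from $t<0$ multiplies the value of $A_\zeta$ by $1-\lambda\xi$. A forward step from a point with value $(0,1)$ leads to a value $(0,a)$ with $-\xi\le a\le1$. Hence $S(\mu,1)$ holds.

Run any randomized method on $A_*$. Choose $\zeta$ so that $(\zeta,0)$ is not an atom of any $x_n$, nor of $\lim x_n$ on the event that this limit exists. Almost surely, the run on $A_\zeta$ coincides with the run on $A_*$, and it does not converge to the solution.

Already at $\mu=1$, the nearest solution to an anchor need not exist. The indicator function of $[0,\infty)$ is monotone on $\mathbb R$ and satisfies $S(1,\bar\lambda)$, while $\Omega=(-\infty,0)$.

## 6. Conclusion

For monotone equations in a separable space of dimension $d$, the stepsize test can replace Lipschitz continuity as a guarantee of small residuals exactly when $\mu<\sqrt{2+2/d}$. In infinite dimension, $\sqrt2$ is also the exact threshold for variational inequalities. Below it, equations satisfying (B) can be solved at the Lipschitz rate up to a logarithmic factor, although our constants grow rapidly as $\mu$ approaches the threshold.

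We have not determined the optimal power of the logarithm, or whether the faster rate extends to arbitrary $C$. For constrained problems in finite dimension, our results place the threshold in $[\sqrt2,\mu_d]$ but do not identify it.
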